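\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Def}{Definition}

\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hP}{\mathcal{P}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sinc}{sinc}

\title{Counting the Latent States Needed to Encode\\ a Continuous Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of real variables can be modeled by attaching a discrete latent
variable to each node and letting only these latent variables interact. We
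determine how many latent states are needed when the true law is a continuous
Ising model: bounded variables, bilinear couplings and one-site densities
bounded below. On a tree with couplings of size $\beta\to0$, a total variation
error $O(\beta^{k+1})$ can be reached if and only if each node of degree $d$
has at least $k+1+(d-1)\lfloor k/2\rfloor$ states. Binary variables thus give
first order accuracy, and second order takes $d+2$ states. For fixed couplings
of any strength, the least number of states for an error $\varepsilon\to0$ is
asymptotic to $\frac{d+1}{2}\log(1/\varepsilon)/\log\log(1/\varepsilon)$. These
numbers also suffice on graphs with cycles, where the minimum at any one node is
obtained by replacing $d$ with the number of branches left by its removal. The
construction extends, with $(\log 1/\varepsilon)^{1+o(1)}$ states, to Gaussian
copulas and to analytic interactions between bounded variables. In contrast,
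latent variables that act monotonically on their neighbors need of the order of
$\varepsilon^{-1/2}$ states at the interior nodes of a continuous Ising tree.
\end{abstract}

\section{Introduction}\label{sec:intro}

The quantities measured on a large network, such as travel times, loads or
prices, are real numbers. The belief propagation (BP) algorithm of
Pearl~\cite{Pearl}, on the other hand, is fastest on small discrete alphabets.
To use it in real time, one has to decide how much of a real variable can be
carried by a few discrete states.

With road traffic in mind, Martin, Lasgouttes and Furtlehner~\cite{MLF} attach
a binary latent variable to each real variable, and place all the dependencies
in an Ising model on the same graph. They show that such a model cannot be
exact once two variables share more than one bit~\cite[Proposition~4]{MLF}, and
they suggest building larger alphabets from several thresholds. This leaves
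open what an additional state is worth, and hence how large the alphabets
should be.

Existing methods give partial answers. Cutting each range into $q$ cells (see
e.g.\ Kozlov and Koller~\cite{KK}) yields a probability model, with an error
polynomial in $1/q$. Quadrature (Tauchen and Hussey~\cite{TH}) and orthogonal
series (Noorshams and Wainwright~\cite{NW}) can converge much faster, but the
former produces a law on a grid and the latter uses signed coefficients. For a
single mixing variable, moment matching gives fast rates with positive weights
(Wu and Verd\'u~\cite{WV}; Ma, Wu and Yang~\cite{MWY}). One could put such a
variable on each edge, in the spirit of Wyner~\cite{Wyner}, and let each node
store those of its edges, but the alphabet is then exponential in the degree.
For latent trees, Wang, Zhang and Chen~\cite{WZC} show that accuracy is
monotone in the alphabet size. The difficulty is positivity. It can be very
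expensive in tensor networks (Glasser et al.~\cite{Glasser}), and it limits the
accuracy of linear approximation schemes (Korovkin~\cite{Korovkin}). We shall
see that its cost here is linear in the degree and can be computed exactly.

The setting is the following. The graph $\G=(\V,\mathbb E)$ has $N$ nodes, none
of them isolated. Node $i$ has neighborhood $\partial i$ and degree
$d_i\le D$. A \emph{branch} at $i$ is a connected component of $\G-i$ that
contains a neighbor of $i$. The number $c_i$ of branches satisfies
$1\le c_i\le d_i$, with $c_i=d_i$ on a tree. The true law of the real vector
$\mathbf X=(X_i)_{i\in\V}$ is
\begin{equation}\label{eq:true}
 \hP(d\mathbf x)\propto
 \exp\Bigl(\sum_{(i,j)\in\mathbb E}H_{ij}(x_i,x_j)\Bigr)\prod_{i\in\V}\nu_i(dx_i),
\end{equation}
with the convention $H_{ji}(y,x)=H_{ij}(x,y)$. We call it a \emph{continuous
Ising model} when each $\nu_i$ is a probability measure on $[-1,1]$ with a
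density bounded away from $0$, and
\[
 H_{ij}(x,y)=\beta J_{ij}\,xy,\qquad J_{ij}\ne0,\quad 0<\beta\le1 .
\]
The $J_{ij}$ have arbitrary signs and sizes, so $\beta\le1$ is only a
normalization.

A \emph{latent model} $\P$ has a variable $\sigma_i$ with $q_i$ states at each
node. These variables form a pairwise Markov random field on $\G$, and each
$X_i$ is drawn, in its original range, from a law that depends only on
$\sigma_i$:
\begin{equation}\label{eq:latent}
 \P(\bm\sigma=\mathbf s,\mathbf X\in d\mathbf x)\propto
 \prod_{(i,j)\in\mathbb E}\Psi_{ij}(s_i,s_j)
 \prod_{i\in\V}\Phi_i(s_i)\,\P(X_i\in dx_i\mid\sigma_i=s_i),
\end{equation}
with $\Psi_{ij},\Phi_i\ge0$. The model of~\cite{MLF} is the case $q_i=2$. We
compare the two laws of $\mathbf X$ through their total variation distance
$\TV(\P,\hP)$ for lower bounds. For upper bounds we mostly use the stronger
error per node
\[
 \err(\P)=\frac1N\Bigl\|\log\frac{d\P}{d\hP}\Bigr\|_\infty .
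\]
One has $\TV\le N\err$. Moreover, whichever variables are observed, the
conditional law of the others is correct up to a factor $e^{\pm2N\err}$. On a
tree, BP computes the one-site conditional laws of~\eqref{eq:latent} in
$O(\sum_{(i,j)}q_iq_j)$ operations.

We address three questions:
\begin{itemize}
\item[(i)] How many states does it take to improve on binary variables?
\item[(ii)] How many states does a prescribed accuracy require?
\item[(iii)] Can the states be ordered, like levels of congestion?
\end{itemize}
The first one has an exact answer at weak coupling. For $d,k\ge1$, let
\[
 Q(d,k)=k+1+(d-1)\lfloor k/2\rfloor .
\]

\begin{theorem}\label{thm:weak}
Consider a continuous Ising model and an integer $k\ge1$.
\begin{itemize}
\item[(a)] As $\beta\to0$, there are latent models with $q_i\le Q(d_i,k)$ at all
nodes and $\err=O(\beta^{k+1})$. The constants depend only on $k$, $D$ and
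$\max|J_{ij}|$.
\item[(b)] For any one node $i$, the same error is reached with
$q_i\le Q(c_i,k)$, the other alphabets being finite.
\item[(c)] Every latent model with $q_i<Q(c_i,k)$ at some node satisfies
\[
 \TV(\P,\hP)\ge\frac{\beta^k}{C^k\,k!},
\]
where $C$ depends on $\G$, $(J_{ij})$ and $(\nu_i)$, but not on
$\beta\in(0,1]$ or $k$.
\end{itemize}
\end{theorem}

On a tree, the successive orders of accuracy therefore require $2$, $d+2$,
$d+3$, $2d+3$, $2d+4,\dots$ states at a node of degree $d$. In particular,
$d+1$ states give no better order than two. The second question has a sharp
answer at every coupling strength. Let
$\kappa(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

\begin{theorem}\label{thm:sharp}
Fix a continuous Ising model and let $\varepsilon\to0$. For each node $i$, the
least value of $q_i$ among latent models with $\TV(\P,\hP)\le\varepsilon$ is
\[
 \Bigl(\frac{c_i+1}{2}+o(1)\Bigr)\kappa(\varepsilon).
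\]
Moreover, $\err\le\varepsilon$ is reached with
$q_i\le(\frac{d_i+1}{2}+o(1))\kappa(\varepsilon)$ at all nodes simultaneously,
and this last $o(1)$ depends only on $D$ and $\beta\max|J_{ij}|$.
\end{theorem}

If signed weights were allowed, Lagrange interpolation would give order $k$
with $k+1$ states, whatever the degree. On a tree, the requirement of a genuine
probability model thus costs an asymptotic factor of exactly $(d+1)/2$.

The construction is not restricted to this family. It covers in particular the
Gaussian copulas used for the experiments of~\cite{MLF}.

\begin{theorem}\label{thm:general}
\begin{itemize}
\item[(a)] Let the $\nu_i$ be arbitrary probability measures on $[-1,1]$. Assume
that each $H_{ij}$ extends holomorphically, with modulus at most $M$, to complex
arguments within distance $3\rho$ of $[-1,1]$, where $0<\rho\le1$. For
$\varepsilon\le\varepsilon_0(D,\rho,M)$, there is a latent model with
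$\err\le\varepsilon$ and $q_i\le15\,d_i\,\rho^{-1}\log(1/\varepsilon)$.
\item[(b)] Let $\mathbf X$ have continuous marginals and a Gaussian copula whose
inverse correlation matrix $\Theta$ has graph $\G$. Once $N/\varepsilon$ is
large enough, there is a latent model with $\TV\le\varepsilon$ and
$q_i\le C\log(N/\varepsilon)\log\log(N/\varepsilon)$. The constants depend only
on $D$ and $\max_{i\ne j}|\Theta_{ij}|$. For a fixed copula, the lower bound of
Theorem~\ref{thm:sharp} holds as well.
\end{itemize}
\end{theorem}

Section~\ref{sec:states} shows how to turn an interpolation formula with signed
weights into latent states. Section~\ref{sec:build} chooses the formulas that
give the upper bounds for questions (i) and (ii). The matching lower bounds are
in Section~\ref{sec:lower}, which also answers question (iii): ordered states
give only polynomial accuracy. Theorem~\ref{thm:general} is proved in the
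Appendix.

\section{Latent states definition}\label{sec:states}

\subsection{Subtracting with positive weights}

Let $I$ be a compact interval containing the supports of all the $\nu_i$.
Assume that the $H_{ij}$ are $C^2$ on $I^2$, and choose $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
 |\partial_xH_{ij}|\le\lambda/2,\qquad|\partial_yH_{ij}|\le\lambda/2,\qquad
 |\partial_x\partial_yH_{ij}|\le\lambda^2/4\qquad\text{on }I^2 .
\end{equation}
Let $\F_i$ be the family of positive functions on $I$ of the form
\begin{equation}\label{eq:F}
 f(z)=\prod_{j\in\partial i}e^{H_{ij}(z,y_j)}
 \Bigl(1+\frac{b_j}{\lambda}\partial_yH_{ij}(z,y_j)\Bigr),
 \qquad y_j\in I,\ b_j\in\{-1,0,1\}.
\end{equation}
For $u,v\in I$, we use at node $i$ the signed measure
\[
 \Delta_{uv}=e^{d_i\lambda|u-v|}\delta_u-\delta_v .
\]

\begin{Def}
Let $A\subset I$ and $B\subset I^2$ be finite. A \emph{rule of type $(A,B)$} at
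node $i$ is a family of signed measures $w_x$, indexed by the support of
$\nu_i$. Each $w_x$ is a combination of the $\delta_u$, $u\in A$, and of the
$\Delta_{uv}$, $(u,v)\in B$, with nonnegative coefficients that are bounded and
measurable in $x$. The rule is \emph{$\eta$-accurate} if
$|w_x(f)-f(x)|\le\eta f(x)$ for all $x$ and all $f\in\F_i$.
\end{Def}

\begin{proposition}\label{prop:real}
Let $\eta\le1/2$, and assume that each node $i$ has an $\eta$-accurate rule of
type $(A_i,B_i)$. Then there is a latent model with $\err\le3\eta$ and
$q_i\le|A_i|+d_i|B_i|$ at all nodes. For any one node $i$, the same law of
$\mathbf X$ is produced by a latent model with $q_i\le|A_i|+c_i|B_i|$.
\end{proposition}

In other words, a positive weight costs one state, and a negative weight costs
one state per edge. The latter states present different values of the variable
to different neighbors.

\begin{proof}
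\emph{States.} List the $d=d_i$ neighbors of $i$ branch by branch. With
$\gamma=e^{\lambda|u-v|}$, the usual telescoping identity reads
\begin{equation}\label{eq:tele}
 \gamma^d\delta_u^{\otimes d}-\delta_v^{\otimes d}
 =\sum_{e=1}^d\delta_v^{\otimes(e-1)}\otimes(\gamma\delta_u-\delta_v)
 \otimes(\gamma\delta_u)^{\otimes(d-e)} .
\end{equation}
Take as states the products $\delta_u^{\otimes d}$ for $u\in A_i$, and the $d$
terms of~\eqref{eq:tele} for each $(u,v)\in B_i$. Write a state $s$ as
$\bigotimes_{j\in\partial i}a_{ij}^s$. The left-hand side of~\eqref{eq:tele} is
the image of $\Delta_{uv}$ on the diagonal of $I^d$. Hence the rule $w_{i,x}$ of
node $i$ provides coefficients $K_i(s,x)\ge0$ such that, for all functions
$g_j$,
\begin{equation}\label{eq:split}
 w_{i,x}\Bigl(\prod_{j\in\partial i}g_j\Bigr)
 =\sum_sK_i(s,x)\prod_{j\in\partial i}a_{ij}^s(g_j).
\end{equation}

\emph{Positivity.} For $u<v$,
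\[
 e^{\lambda(v-u)}g(u)-g(v)=\int_u^ve^{\lambda(v-y)}(\lambda g-g')(y)\,dy,
\]
and a similar formula with $\lambda g+g'$ holds for $u>v$. So each $a_{ij}^s$ is
a positive mixture of the functionals $g\mapsto(\lambda g+bg')(y)$, with $y\in I$
and $b\in\{-1,0,1\}$. For $H=H_{ij}$ and any such $b,b'$,
\eqref{eq:lambda} gives
\begin{equation}\label{eq:pos}
 (\lambda+b\partial_x)(\lambda+b'\partial_y)e^H
 =\bigl[(\lambda+b\partial_xH)(\lambda+b'\partial_yH)
 +bb'\partial_x\partial_yH\bigr]e^H\ge0 .
\end{equation}
Therefore $\Psi_{ij}(s,t)=(a_{ij}^s\otimes a_{ji}^t)(e^{H_{ij}})$ is
nonnegative. We complete the model~\eqref{eq:latent} by setting
$\Phi_i(s)\P(X_i\in dx\mid\sigma_i=s)=K_i(s,x)\nu_i(dx)$.

\emph{Error.} For $W\subset\V$, define
\[
 F_W(\mathbf x)=\int\exp\Bigl(\sum_{(i,j)}H_{ij}(z_i,z_j)\Bigr)
 \prod_{i\in W}w_{i,x_i}(dz_i)\prod_{i\notin W}\delta_{x_i}(dz_i).
\]
Then $F_\emptyset$ and $F_\V$ are the unnormalized densities of $\hP$ and $\P$
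with respect to $\bigotimes\nu_i$. Let $i\notin W$, and expand $F_W$ over the
states of the nodes of $W$ by~\eqref{eq:split}. In each term, the edges not
incident to $i$ contribute nonnegative factors, by~\eqref{eq:pos}. The edges
incident to $i$ contribute, as a function of $x_i\in I$, a positive mixture of
elements of $\F_i$. It follows that $|F_{W\cup\{i\}}-F_W|\le\eta F_W$. By
induction, $(1-\eta)^N\le F_\V/F_\emptyset\le(1+\eta)^N$. After normalization,
$\err\le\log\frac{1+\eta}{1-\eta}\le3\eta$.

\emph{One node.} Fix $i$. For each $(u,v)\in B_i$, merge the terms
of~\eqref{eq:tele} whose indices $e$ lie in the same branch. These terms have the
same coefficient $K_i$, and the same factors on all the other branches. The
weight of the merged state is thus a product, over the branches $\mathcal C$, of
nonnegative functions of $\mathbf s_{\mathcal C}$. To return to the pairwise
form, let every node of $\mathcal C$ hold a copy of the whole vector
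$\mathbf s_{\mathcal C}$, with equality enforced along the edges of
$\mathcal C$. The internal weight of $\mathcal C$ goes into one factor
$\Phi_j$. Its interaction with $\sigma_i$ goes on one edge from $i$ to
$\mathcal C$, and the other such edges get the factor $1$.
\end{proof}

\subsection{Rules on a grid}

The following criterion tells when a formula on the grid $h\mathbb Z$ is a rule.
Fix a set of consecutive grid points of $I$, called \emph{inner} points, and
call the other grid points \emph{outer}. Let $A$ contain all inner points, and
let $B$ contain all ordered pairs of adjacent inner points.

\begin{lemma}\label{lem:grid}
Let $u$ be an inner point, and let $w=\sum_jw_j\delta_{u+jh}$ be supported in
$I$. Assume that every outer point of positive weight is in $A$. Assume also
that $(z,v)\in B$ whenever $v$ is an outer point of negative weight and $z$ is
the inner point nearest to $v$. If
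\begin{equation}\label{eq:crit}
 \sum_j|w_j|\bigl(e^{D\lambda h|j|}-1\bigr)+\sum_{\text{\rm outer}}|w_j|
 \le\sum_jw_j,
\end{equation}
then $w$ is a nonnegative combination of the $\delta_z$, $z\in A$, and of the
$\Delta_{zv}$, $(z,v)\in B$.
\end{lemma}

\begin{proof}
When $z$ lies between $u$ and $v$, one has
$\Delta_{uv}=e^{d_i\lambda|z-v|}\Delta_{uz}+\Delta_{zv}$. So $\Delta_{uv}$ is
such a combination for every $v$ of negative weight, and $\Delta_{vu}$ is one
for every inner $v$. At these points $v\ne u$, according to the sign of the
weight, substitute
\[
 -\delta_v=\Delta_{uv}-e^{d_i\lambda|u-v|}\delta_u
 \qquad\text{or}\qquad
 \delta_v=e^{-d_i\lambda|u-v|}(\Delta_{vu}+\delta_u).
\]
Leave the outer points of positive weight unchanged. The resulting coefficient
of $\delta_u$ is at least the right-hand side of~\eqref{eq:crit} minus its
left-hand side.
\end{proof}

\subsection{Bilinear interactions}

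Let $H_{ij}=\beta J_{ij}xy$, $J=\beta\max|J_{ij}|$ and $I=[-R,R]$.
Condition~\eqref{eq:lambda} holds as soon as
\begin{equation}\label{eq:bil}
 \lambda\ge\max\bigl(2JR,\,2\sqrt J\bigr).
\end{equation}
Each $f\in\F_i$ is then the product of $e^{Sz}$, with $|S|\le DJR$, and of at
most $D$ affine factors. These factors are at least $1/2$ on $I$, and their
slopes are at most $J/\lambda$ in absolute value. Hence, for $x\in I$ and
$z\in\mathbb C$,
\begin{equation}\label{eq:type}
 |f(z)|\le f(x)e^{L|z-x|},\qquad L=DJ(R+2/\lambda).
\end{equation}
Cauchy's estimate on a circle of radius $n/L$ then gives
\begin{equation}\label{eq:der}
 |f^{(n)}(z)|\le f(x)\,e^{L|z-x|}(eL)^n .
\end{equation}

\section{Building accurate models}\label{sec:build}

Both constructions start from Lagrange interpolation. Given distinct points
$z_m$, let $\ell_m(x)=\prod_{l\ne m}(x-z_l)/(z_m-z_l)$. When it is not zero,
$\ell_m(x)$ has the sign $(-1)^n$, where $n$ is the number of points strictly
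between $x$ and $z_m$. About half of the weights are therefore negative, which
is the origin of the factor $(d+1)/2$.

\subsection{Weak couplings}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(a) and (b)]
Take $z_0=-2$, $z_1=2$ and $z_m=mT$ for $2\le m\le k$, with $T\ge2$. Let
$w_x=\sum_m\ell_m(x)\delta_{z_m}$. For $x\in[-1,1]$, the negative weights are
exactly those with $m\ge2$ even, and there are $\lfloor k/2\rfloor$ of them.

As $T\to\infty$, uniformly in $x$, one has $\ell_1(x)\to(x+2)/4\ge1/4$ and
$\ell_m(x)=O(T^{-2})$ for $m\ge2$. Fix $T$ such that
$\ell_1\ge e\sum_{m\ge2}|\ell_m|$ on $[-1,1]$. Set $R=kT$ and
$\lambda=1/(DR)$, so that~\eqref{eq:bil} holds for small $\beta$. For even
$m\ge2$, write
\[
 -\delta_{z_m}=\Delta_{z_1z_m}-e^{d_i\lambda(z_m-z_1)}\delta_{z_1}.
\]
The exponential is at most $e$, so the coefficient of $\delta_{z_1}$ remains
nonnegative. We obtain a rule with $|B|=\lfloor k/2\rfloor$ and
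$|A|=k+1-|B|$, for which $|A|+d|B|=Q(d,k)$.

Here $L=O(\beta)$. By Lagrange's remainder formula and~\eqref{eq:der} with
$n=k+1$, the rule is $O(\beta^{k+1})$-accurate. Proposition~\ref{prop:real}
concludes.
\end{proof}

\subsection{Arbitrary couplings}

When $\beta$ is fixed, the points have to be close to one another. For
$x=(a+\theta)h$, with $a\in\mathbb Z$ and $0\le\theta<1$, we use the $2k$ points
$(a+j)h$, $1-k\le j\le k$. They lie within distance $kh$ of $x$. Let $\ell_j$
denote their Lagrange weights at $x$.

\begin{lemma}\label{lem:lag}
For $j\ne0$, one has $|\ell_j|\le2|j|^{-1}e^{-j(j-1)/k}$. For any real function
$g$ of class $C^{2k}$,
\[
 \Bigl|\sum_j\ell_j\,g((a+j)h)-g(x)\Bigr|
 \le h^{2k}\frac{(k!)^2}{(2k)!}\max_{|z-x|\le kh}|g^{(2k)}(z)| .
\]
\end{lemma}

\begin{proof}
Let $\omega=\prod_{l=1-k}^k|\theta-l|=\prod_{l=1}^k(l-\theta)(l-1+\theta)$.
The second claim is Lagrange's remainder formula, since $\omega\le(k!)^2$.

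From $(l-\theta)(l-1+\theta)=l(l-1)+\theta(1-\theta)$, we also get
$\omega\le e^{1/4}\theta(1-\theta)\,k!\,(k-1)!$. Hence
\[
 |\ell_j|\le e^{1/4}\,\frac{\theta(1-\theta)}{|j-\theta|}\cdot
 \frac{k!\,(k-1)!}{(k-j)!\,(k+j-1)!}.
\]
The first fraction is at most $1/|j|$. The second one is invariant under
$j\mapsto1-j$, and for $j\ge1$ it equals
$\prod_{l=1}^{j-1}\frac{k-l}{k+l}\le e^{-j(j-1)/k}$.
\end{proof}

Using $e^t-1\le te^t$, we deduce that
\begin{equation}\label{eq:moment}
 \sum_j|\ell_j|\bigl(e^{\alpha|j|}-1\bigr)=O(\alpha\sqrt k)
 \qquad\text{for }0\le\alpha\le k^{-1/2}.
\end{equation}

One obstacle remains: the sign of the weight at a given point changes with the
parity of $a$. Paying for both signs at every point would lose the sharp
constant. A quadratic factor removes this dependence at almost all points.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:sharp}]
Let $k\to\infty$. Take $h=(\log k)/k$ and $R=2+\log k$, and take equality
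in~\eqref{eq:bil}. Then $\lambda$ and $L$ are $O(\log k)$. The inner points are
the grid points of $[-2,2]$. For $x\in[-1,1]$, let $t\in\{0,1\}$ be the parity
of $a$, and set
\[
 w_x=\sum_jw_j\delta_{(a+j)h},\qquad
 w_j=\ell_j\,\bigl(1-t\,((a+j)h-x)^2\bigr).
\]

\emph{Signs.} An outer point $mh$ is at distance more than $1$ from $x$, so the
quadratic factor has the sign $(-1)^a$ there. When the Lagrange weight is not
zero, its sign is $(-1)^{m-a-1}$ for $m>0$ and $(-1)^{a-m}$ for $m<0$. The sign
of the product does not depend on $x$, and it alternates with $m$. Choose the
smallest sets $A$ and $B$ allowed by Lemma~\ref{lem:grid}. There are
$O(1/h)=o(k)$ inner points, and at most $k$ outer points are used on each side.
Thus
\[
 |A|\le(1+o(1))k,\qquad|B|\le(1+o(1))k .
\]

\emph{Positivity.} Interpolation is exact on quadratic polynomials, so
$\sum_jw_j=1$. Moreover $|w_j|\le(\log k)^2|\ell_j|$. By~\eqref{eq:moment}, the
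first sum in~\eqref{eq:crit} is $O((\log k)^4/\sqrt k)$. Outer points have
$|j|\ge1/h-1$, so the second sum is at most
$4k(\log k)^2e^{-(1/h-2)^2/k}$. Both sums tend to $0$, uniformly in $x$. For
large $k$, Lemma~\ref{lem:grid} with $u=ah$ shows that $(w_x)$ is a rule of type
$(A,B)$.

\emph{Accuracy.} For $f\in\F_i$, let $g(z)=f(z)(1-t(z-x)^2)$. Then $g(x)=f(x)$,
and $g$ satisfies~\eqref{eq:type}, hence~\eqref{eq:der}, with $L+2$ in place of
$L$. By Lemma~\ref{lem:lag}, the rule is $\eta$-accurate with
\[
 \eta=e^{(L+2)kh}\bigl(e(L+2)h\bigr)^{2k}=\exp\bigl(-(2-o(1))k\log k\bigr).
\]
So $3\eta\le\varepsilon$ for some $k=(\frac12+o(1))\kappa(\varepsilon)$.
Proposition~\ref{prop:real} gives $\err\le\varepsilon$ with $(d_i+1+o(1))k$
states at all nodes, or with $(c_i+1+o(1))k$ states at one node. For the total
variation, replace $\varepsilon$ by $\varepsilon/N$ and note that
$\kappa(\varepsilon/N)\sim\kappa(\varepsilon)$.
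\end{proof}

\section{A lower bound on the number of states}\label{sec:lower}

Under the true law, the branches at $i$ are independent given $X_i$. Under a
latent model, they are independent given $\sigma_i$. Each branch thus receives
its own discrete approximation of $X_i$ and of its powers, and the rounding
errors sent to different branches must be nearly orthogonal. None of these
errors can vanish, so each branch needs dimensions of its own.

We fix a continuous Ising model, a node $i$ and a latent model $\P$. Write
$X=X_i$, $\sigma=\sigma_i$, $q=q_i$, $c=c_i$ and $\varepsilon=\TV(\P,\hP)$.
Expectations $\E$ are taken under $\P$. Constants $C$ depend only on $\G$,
$(J_{ij})$ and $(\nu_j)$, and $F\lesssim G$ means $F\le C^kG$.

For each branch $\mathcal C_e$, $1\le e\le c$, let
\[
 a_e=\frac12\sum_{j\in\mathcal C_e\cap\partial i}|J_{ij}|,\qquad
 Y_e=\frac1{a_e}\sum_{j\in\mathcal C_e\cap\partial i}J_{ij}X_j\in[-2,2].
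\]
Under $\P$, the variables $X,Y_1,\dots,Y_c$ are independent given $\sigma$.
Under $\hP$, their law is
\begin{equation}\label{eq:star}
 Z^{-1}\,\nu_i(dx)\prod_{e=1}^ce^{\beta a_exy_e}\mu_e(y_e)\,dy_e ,
\end{equation}
where $1/C\le Z\le C$ and $\mu_e$ is the density of $Y_e$ in the model
restricted to $\mathcal C_e$. That model has a density bounded below on its
cube, uniformly in $\beta$. A weighted sum of independent uniform variables has
a density bounded below on the middle half of its range. So we may take
$\mu_e\ge1/C$ on $[-1,1]$.

\subsection{Reading polynomials from a branch}

For a polynomial $p=\sum_{n\le k}\alpha_nx^n$, define
\[
 \|p\|=\sum_n|\alpha_n|,\qquad\|p\|_*=\sum_n|\alpha_n|\,n!\,\beta^{-n},
\]
so that $\|p\|\le\|p\|_*\le k!\,\beta^{-k}\|p\|$. Let
$\varphi(y)=(1-y^2)^{k+1}$, and set
\[
 f_e[p](y)=\frac{1}{\mu_e(y)}\,
 p\Bigl(-\frac{1}{\beta a_e}\frac{d}{dy}\Bigr)\varphi(y)
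 \quad\text{for }|y|<1,\qquad f_e[p](y)=0\quad\text{otherwise}.
\]
Cauchy's estimate gives $|\varphi^{(n)}|\le4^{k+1}n!$ on $[-1,1]$, hence
$|f_e[p]|\lesssim\|p\|_*$. The function $f_e[1]$ is nonnegative, and $f_e[p]$
vanishes wherever $f_e[1]$ does. Integration by parts yields
\begin{equation}\label{eq:ibp}
 \int\bigl(f_e[p](y)-p(x)f_e[1](y)\bigr)e^{\beta a_exy}\mu_e(y)\,dy=0
 \qquad\text{for all }x .
\end{equation}

The approximation of $p(X)$ received by branch $e$, and its error, are
\[
 B_e[p](s)=\frac{\E\bigl[f_e[p](Y_e)\mid\sigma=s\bigr]}
 {\E\bigl[f_e[1](Y_e)\mid\sigma=s\bigr]},\qquad
 U_e[p]=B_e[p](\sigma)-p(X),
\]
with $0/0=0$. Both are linear in $p$. We average with the positive weight
\[
 \langle F\rangle=\E\Bigl[F\prod_{e=1}^cf_e[1](Y_e)\Bigr].
\]

\begin{lemma}\label{lem:orth}
Let $e\ne e'$, let $p,\tilde p$ have degree at most $k$, and let $g$ be a
bounded function on $[-1,1]$. Then
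\begin{align}
 |\langle U_e[p]\,g(X)\rangle|&\lesssim\varepsilon\|p\|_*\|g\|_\infty,\label{eq:o1}\\
 |\langle U_e[p]\,U_{e'}[\tilde p]\rangle|&\lesssim\varepsilon\|p\|_*\|\tilde p\|_*,\label{eq:o2}\\
 \int_{-1}^1g(x)\,dx&\lesssim\langle g(X)\rangle+\varepsilon\|g\|_\infty
 \qquad\text{if }g\ge0.\label{eq:o3}
\end{align}
\end{lemma}

\begin{proof}
Let $V_e[p]=f_e[p](Y_e)-p(X)f_e[1](Y_e)$, so that $|V_e[p]|\lesssim\|p\|_*$. By
conditional independence given $\sigma$,
\begin{align*}
 \langle U_e[p]\,g(X)\rangle&=\E\Bigl[g(X)V_e[p]\prod_{l\ne e}f_l[1](Y_l)\Bigr],\\
 \langle U_e[p]\,U_{e'}[\tilde p]\rangle
 &=\E\Bigl[V_e[p]V_{e'}[\tilde p]\prod_{l\ne e,e'}f_l[1](Y_l)\Bigr].
\end{align*}
The integrands on the right are functions of $\mathbf X$ alone. Their means
under $\hP$ vanish, by~\eqref{eq:star} and~\eqref{eq:ibp}. This
proves~\eqref{eq:o1} and~\eqref{eq:o2}. Similarly, $\langle g(X)\rangle$ is
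within $C\varepsilon\|g\|_\infty$ of
\[
 Z^{-1}\int g(x)\prod_e\Bigl(\int_{-1}^1\varphi(y)e^{\beta a_exy}dy\Bigr)\nu_i(dx).
\]
Each inner integral is at least $e^{-a_e}(3/4)^{k+1}$, which
gives~\eqref{eq:o3}.
\end{proof}

We also need to know that a polynomial cannot be rounded too well.

\begin{lemma}\label{lem:remez}
If $p$ has degree at most $k$, then $\|p\|^2\lesssim\int_{-1}^1p^2$. If moreover
$p(0)=0$ and $\|p\|=1$, then for any set $T$ of at most $q$ real numbers,
\[
 \int_{-1}^1\min\bigl(1,\dist(p(x),T)^2\bigr)dx\gtrsim q^{-2}.
\]
\end{lemma}

\begin{proof}
We use two classical inequalities (see Borwein and Erd\'elyi~\cite{BE}). The
first is $\|p\|\lesssim\max_{[-1,1]}|p|$. The second is Remez's inequality:
$\max_{[-1,1]}|p|\le8^k\sup_S|p|$ for every $S\subset[-1,1]$ of measure at least
$1$. Together, they show that $|p|\gtrsim\|p\|$ on a set of measure at least
$1$, and the first claim follows.

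For the second claim, $\|p'\|\ge1$. So $|p'|\ge\gamma$ on a set $S$ of measure
at least $1$, with $\gamma=C^{-k}\le1$. Since $p$ takes each value at most $k$
times, the set $\{x\in S:\dist(p(x),T)\le t\}$ has measure at most
$2kqt/\gamma$. Taking $t=\gamma/(4kq)$ leaves a set of measure at least $1/2$ on
which the distance exceeds $t$.
\end{proof}

\subsection{Counting dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:weak}(c)]
Let $r=\lfloor k/2\rfloor$ and $\tau=\varepsilon\,k!\,\beta^{-k}\ge\varepsilon$.
Assuming $q<Q(c,k)$, we must show that $\tau\gtrsim1$.

Consider the tuples $(p_1,\dots,p_c)$ in which $\deg p_1\le k$, while
$\deg p_e\le r$ and $p_e(0)=0$ for $e\ge2$. They form a space of dimension
$Q(c,k)>q$. So there is a nonzero tuple such that
\[
 \sum_eB_e[p_e](s)=0\qquad\text{for each of the $q$ states }s.
\]
Write $U_e=U_e[p_e]$, $p=\sum_ep_e$ and $M=\sum_e\|p_e\|_*>0$. Then $\|p\|\le M$
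and
\begin{equation}\label{eq:sum}
 \sum_eU_e=-p(X).
\end{equation}

\emph{The sum $p$ is negligible.} By Lemma~\ref{lem:remez}, followed
by~\eqref{eq:o3}, \eqref{eq:sum} and~\eqref{eq:o1},
\[
 \|p\|^2\lesssim\langle p(X)^2\rangle+\varepsilon\|p\|^2
 =-\sum_e\langle U_e\,p(X)\rangle+\varepsilon\|p\|^2
 \lesssim\varepsilon M\|p\| .
\]
Hence $\|p\|_*\lesssim\tau M$. If $\|p\|_*>M/4$, then $\tau\gtrsim1$ and we are
done. Otherwise, $p_1=p-\sum_{e\ge2}p_e$ gives
$M\le M/4+2\sum_{e\ge2}\|p_e\|_*$, so that
\[
 M\le3\sum_{e\ge2}\|p_e\|_* .
\]
In particular, some $p_e$ with $e\ge2$ is nonzero. Rescale the tuple and
renumber these branches so that $\|p_2\|=\max_{e\ge2}\|p_e\|=1$. Then
$M\le3c\,r!\,\beta^{-r}$. Since $2r\le k$, this implies
$\varepsilon M^2\lesssim\tau$.

\emph{The error $U_2$ is nearly orthogonal to itself.} By~\eqref{eq:sum},
\eqref{eq:o1} and~\eqref{eq:o2},
\[
 \langle U_2^2\rangle=-\langle U_2\,p(X)\rangle-\sum_{e\ne2}\langle U_2U_e\rangle
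 \lesssim\varepsilon M^2\lesssim\tau .
\]
On the other hand, $|U_2|\ge\dist(p_2(X),T)$, where $T$ is the set of values of
$B_2[p_2]$. Lemma~\ref{lem:remez} and~\eqref{eq:o3} give
$q^{-2}\lesssim\langle U_2^2\rangle+\varepsilon\lesssim\tau$. As $q\le ck$, we
conclude that $\tau\gtrsim1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Let $k$ be the least positive even integer with $Q(c,k)=1+(c+1)k/2>q$. Then
$k\le2q/(c+1)+2$. By Theorem~\ref{thm:weak}(c), an error at most $\varepsilon$
forces $\log(1/\varepsilon)\le k\log k+O(k)$. Hence
$k\ge(1-o(1))\kappa(\varepsilon)$, and
$q\ge(\frac{c+1}{2}-o(1))\kappa(\varepsilon)$.
\end{proof}

\subsection{Ordered latent variables}

If the states stand for levels of congestion, raising the level at $i$ should
push every neighbor in the direction of its coupling. Accordingly, we call a
latent model \emph{ordered at $i$} if the states of $\sigma_i$ can be numbered
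so that $s\mapsto\E[J_{ij}X_j\mid\sigma_i=s]$ is nondecreasing for every
$j\in\partial i$.

\begin{proposition}\label{prop:ordered}
Consider a continuous Ising model and a node with $c_i\ge2$. Every latent model
ordered at $i$ satisfies $\TV(\P,\hP)\ge\beta^2/(Cq_i^2)$. On a tree, for each
$q\ge2$, there is a latent model with $q$ states per node, ordered at every
node, such that $\TV(\P,\hP)\le C\beta^2/q^2$.
\end{proposition}

Such models never exceed the first order in $\beta$, however many states they
have. This saturation is analogous to Korovkin's~\cite{Korovkin}. The upper
bound uses random rounding to a neighboring grid point, as in the dual
quantization of Pag\`es and Wilbertz~\cite{PW}.

\begin{proof}
For $e=1,2$, the function $b_e(s)=\E[Y_e\mid\sigma=s]$ is nondecreasing. Let
$T_e$ be its set of values, and let $m_e=\E[b_e(\sigma)\mid X]=\E[Y_e\mid X]$.
Let $g_e(x)$ be the mean of $Y_e$ given $X=x$ under $\hP$. By~\eqref{eq:star},
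$g_e'$ is $\beta a_e$ times the conditional variance, so $g_e'\ge\beta/C$.

Testing $Y_e-g_e(X)$ against the sign of $m_e-g_e(X)$ gives
$\E|m_e-g_e(X)|\le C\varepsilon$. Likewise, $(Y_1-g_1(X))(Y_2-g_2(X))$ has mean
zero under $\hP$, so
\[
 \E\cov\bigl(b_1(\sigma),b_2(\sigma)\mid X\bigr)
 +\E\bigl[(m_1-g_1(X))(m_2-g_2(X))\bigr]\le C\varepsilon .
\]
The mean conditional covariance is therefore at most $C\varepsilon$.

Now condition on $X$, and let $\sigma'$ be an independent copy of $\sigma$. The
covariance is the mean of
$(b_1(\sigma')-b_1(\sigma))(b_2(\sigma')-b_2(\sigma))\mathbf 1_{\{\sigma<\sigma'\}}$,
which is nonnegative. The sets $\{b_1\le m_1\}$ and $\{b_2\le m_2\}$ are initial
segments, say with the first contained in the second. Keep only the pairs with
$b_1(\sigma)\le m_1$ and $b_2(\sigma')>m_2$. They satisfy $\sigma<\sigma'$,
$b_1(\sigma')>m_1$ and $b_2(\sigma)\le m_2$. Hence
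\[
 \cov(b_1,b_2\mid X)\ge\E[(m_1-b_1)_+\mid X]\;\E[(b_2-m_2)_+\mid X]
 \ge\tfrac14\dist(m_1,T_1)\dist(m_2,T_2).
\]
Replacing $m_e$ by $g_e(X)$, and $\P$ by $\hP$, we get
\[
 \int_{-1}^1\dist(g_1(x),T_1)\dist(g_2(x),T_2)\,dx\le C\varepsilon .
\]
Since $g_e'\ge\beta/C$, both distances exceed $\beta/(C'q)$ on a set of measure
at least $1$, for a suitable constant $C'$. The lower bound follows.

For the upper bound, let $w_x$ be linear interpolation on $q$ equally spaced
points of $[-1,1]$. This is a rule with $B=\emptyset$. Take $R=1$ and a value of
$\lambda$ that satisfies~\eqref{eq:bil} for $\beta=1$. By~\eqref{eq:der}, the
rule is $O(\beta^2/q^2)$-accurate. Proposition~\ref{prop:real} then gives the
bound, which is trivial if the accuracy exceeds $1/2$.

On a tree, the law of $\sigma_j$ given $\sigma_i=s$ is proportional to
$e^{\beta J_{ij}st}$ times a function of the grid point $t$. So
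$J_{ij}\sigma_j$ is stochastically increasing in $s$. Moreover
$\E[X_j\mid\sigma_j=t]$ is nondecreasing in $t$, because consecutive hat
functions have a monotone ratio. The model is thus ordered at every node.
\end{proof}

\section{Conclusion}

For continuous Ising models on trees, the value of a latent state is now known.
Two states give first order accuracy, and every two further orders cost $d+1$
states at a node of degree $d$. At fixed coupling, the best error with $q$
states at that node is $\exp(-(2+o(1))\,q\log q/(d+1))$. Ordered states only
reach $q^{-2}$ at interior nodes. The gain comes from states that tell different
things to different neighbors.

These results have three limits. First, on graphs with cycles we have determined
the minimum at each node separately, but not the best alphabet size common to
all nodes. Second, for Gaussian copulas our two bounds differ by a factor of
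order $(\log\log1/\varepsilon)^2$. Third, the lower bounds concern the latent
model as a probability law. They do not apply to predictors that are not
conditional laws of~\eqref{eq:latent}, such as the combination of mirror BP and
inverse cdf decoding in~\cite{MLF}.

\appendix
\section{Proof of Theorem~\ref{thm:general}}

In both parts, all grid points of $I$ are inner. If there are $n$ of them,
Lemma~\ref{lem:grid} and Proposition~\ref{prop:real} use at most $(2d_i+1)n$
states at node $i$.

\paragraph{Analytic interactions.}
Take $I=[-1-\rho,1+\rho]$. By Cauchy's estimates, there is
$\lambda=\lambda(\rho,M)$ such that~\eqref{eq:lambda} holds for all complex
arguments within distance $2\rho$ of $[-1,1]$. For such $z$ and for
$x\in[-1,1]$, \eqref{eq:F} gives $|f(z)|\le M'f(x)$, with $M'=(3e^{2M})^D$.
Therefore $|f^{(2k)}|\le(2k)!\,\rho^{-2k}M'f(x)$ on $I$.

Use the Lagrange weights of Lemma~\ref{lem:lag} with $h=\rho/k$. They sum to
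$1$. By~\eqref{eq:moment}, the left-hand side of~\eqref{eq:crit} is
$O(k^{-1/2})$, so they form a rule for large $k$. This rule is $\eta$-accurate
with $\eta=M'(k!/k^k)^2$, and $3\eta\le e^{-k-1}$ for large $k$. The grid has at
most $5k/\rho$ points. Taking $k=\lfloor\log(1/\varepsilon)\rfloor$ proves (a).

\paragraph{Gaussian copulas.}
Transforming each coordinate separately maps latent models to latent models and
does not increase $\TV$. We may thus assume that $\mathbf X$ is centered
Gaussian with unit variances, so that $H_{ij}=-\Theta_{ij}xy$.

Let $k$ be large and $R=\sqrt{8k}$. Condition $\hP$ on the cube
$[-R/2,R/2]^N$, at a cost of at most $2Ne^{-k}$ in total variation. Take
$I=[-R,R]$ and equality in~\eqref{eq:bil}, so that $\lambda$ and $L$ are
$O(\sqrt k)$. Set $\Omega=K\sqrt k$ and $h=1/(\Omega\log k)$, where $K\ge2$ is a
large constant.

Let $G$ be the probability density proportional to $e^{-\cosh\xi}$, and let
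$g(u)=\int G(\xi)e^{\mathrm i\xi u}d\xi$. The function $g$ is real and
$g(0)=1$. For complex $\zeta$ with $|\zeta|\le1$, a shift of contour gives
\begin{equation}\label{eq:shift}
 g(u)e^{\zeta u}=\int G(\xi+\mathrm i\zeta)e^{\mathrm i\xi u}d\xi,\qquad
 |G(\xi+\mathrm i\zeta)|\le C_0\exp\bigl(-e^{|\xi|}/C_0\bigr),
\end{equation}
with an absolute constant $C_0$. In particular, $|g(u)|=O(e^{-|u|})$. With
$\sinc t=\sin(\pi t)/(\pi t)$, define
\[
 w_x=\sum_{m:\,|mh-x|\le R/2}\sinc(x/h-m)\,g\bigl(\Omega(mh-x)\bigr)\,\delta_{mh}.
\]

We use the aliasing bound for the cardinal series (Brown~\cite{Brown}). If
$F(z)=\int\hat F(\omega)e^{\mathrm i\omega z}d\omega$ with $\hat F$ integrable,
then
\[
 \Bigl|F(x)-\sum_{m\in\mathbb Z}F(mh)\sinc(x/h-m)\Bigr|
 \le2\int_{|\omega|>\pi/h}|\hat F(\omega)|\,d\omega .
\]
Apply it to $F(z)=g(\Omega(z-x))e^{\zeta\Omega(z-x)}$, with $|\zeta|\le1/2$.
By~\eqref{eq:shift}, the right-hand side is $O(\exp(-k^\pi/C_0))$. The terms
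with $|mh-x|>R/2$ add up to $O(e^{-\Omega R/4}\log k)$, and
$\Omega R/4\ge\sqrt2\,k$. For large $k$, we obtain
\[
 \bigl|w_x\bigl(e^{\zeta\Omega(\cdot-x)}\bigr)-1\bigr|\le e^{-k}/2
 \qquad\text{for }|\zeta|\le1/2 .
\]
By Cauchy's estimate in $\zeta$, the error of $w_x$ on $(z-x)^n/n!$ is at most
$(2/\Omega)^ne^{-k}/2$, for every $n\ge0$. Now expand $f\in\F_i$ in its Taylor
series at $x$ and use~\eqref{eq:der}. If $K$ is such that $\Omega\ge4eL$, we get
$|w_x(f)-f(x)|\le e^{-k}f(x)$.

It remains to check~\eqref{eq:crit} with $u=h\lfloor x/h\rfloor$. For $j\ne0$,
one has $|w_j|=O(|j|^{-1}e^{-\Omega h|j|})$. If $\Omega\ge2D\lambda$, the
left-hand side of~\eqref{eq:crit} is therefore $O(D\lambda/\Omega)$, with an
absolute constant. This is at most $1/2$ for large $K$, whereas
$\sum_jw_j\ge1-e^{-k}/2$. So $(w_x)$ is an $e^{-k}$-accurate rule on a grid of
$O(R/h)=O(k\log k)$ points. The total variation error is at most $5Ne^{-k}$, and
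$k=\log(5N/\varepsilon)$ gives the upper bound in (b).

For the lower bound, condition both laws on $[-1,1]^N$. The true law becomes a
continuous Ising model, and a latent model remains a latent model with the same
alphabets. Their distance is multiplied by at most a constant, so the lower
bound of Theorem~\ref{thm:sharp} applies. \qed

\end{document}
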